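# Minimax dual control with sensor noise and a near-optimal finite-dimensional information state

Claude

*Autonomous unpublished manuscript*

## Abstract

Kjellqvist showed that minimax dual control has a finite-dimensional information state when each measurement is compatible with a bounded number of states. That hypothesis excludes real-valued sensor noise. We replace it with a weaker condition on the cost of redirecting trajectories, and construct an explicit information state from a window of length $L$. It is exact in Kjellqvist's setting and otherwise loses $O(1/L)$ times a redirection cost per stage.

The condition holds for any finite family of nonlinear plants, with arbitrary noisy sensors, in which an unconstrained disturbance is added to every state coordinate. If some causal policy achieves $\ell_2$-gain $\gamma$ for such a family and $L>4\gamma^2+1$, then stationary feedback from the information state achieves
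$$\gamma\sqrt{\frac{L+4\gamma^2+1}{L-4\gamma^2-1}}.$$
The bound is independent of the plant and its dimension. For $\gamma\ge4$, the order $\gamma^2/L$ of the relative loss is sharp for this information state.

For the integrator with noise-free magnitude measurements, we lower the certified gain from $4$ to $3.25$ and show that no deterministic policy goes below $\sqrt{10}\approx3.162$. We also prove the conjecture that no finite-dimensional linear time-invariant controller stabilizes this system.

## 1 Introduction

We study worst-case output feedback when one measurement may be explained by a continuum of states. Our guiding example is the scalar integrator
$$x_{t+1}=x_t+u_t+w_t,\qquad y_t=|x_t|+v_t, \tag{1}$$
with disturbance $w$ and sensor noise $v$. Throughout, policies are deterministic and causal:
$$u_t=\mu_t(y_{0:t},u_{0:t-1}). \tag{2}$$
A policy *achieves gain* $\gamma$ if there is a real-valued function $\beta$, the bias, such that
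$$\sum_{t=0}^N\big(|x_t|^2+|u_t|^2\big)\le\gamma^2\sum_{t=0}^N\big(|w_t|^2+|v_t|^2\big)+\beta(x_0) \tag{3}$$
for all $N$, $x_0$, $w$ and $v$.

Kjellqvist [1] treated the noise-free case $v=0$. There the history can be summarized by the worst accumulated costs $r_t^\pm$ under the hypotheses $x_t=\pm y_t$. They start from $r_0^\pm=0$ and obey
$$r^\pm_{t+1}=y_t^2+u_t^2+\max\big\{r_t^+-\gamma^2(\pm y_{t+1}-u_t-y_t)^2,\ r_t^--\gamma^2(\pm y_{t+1}-u_t+y_t)^2\big\}. \tag{4}$$
That work leaves three questions.

1. *Sensor noise.* With $v$ present, every real number is a possible state, so the hypotheses cannot be listed. Does a finite-dimensional summary still suffice?
2. *Optimal gain.* The controller in [1] is certified for gain $4$. How far is this from the optimum?
3. *Linear control.* It is conjectured in [1] that no finite-dimensional linear time-invariant controller is stabilizing.

Our main results answer the first question for a large class of nonlinear systems. For the integrator, the conclusions are as follows. We use $\operatorname{sign}(0)=1$.

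**Proposition 1.** *Consider system (1).*

1. *With sensor noise, a finite gain is achievable. Some policy achieves a gain strictly below $\gamma$ if and only if, for some $L$, a stationary function of $(y_{t-L+1:t},u_{t-L+1:t-1},r_{t-L+1:t})$ does. Here $r_t$ is the scalar generated by recursion (10) below, for a suitable design gain.*
2. *Without sensor noise, no policy achieves a gain below $\sqrt{10}$. Run (4) with $\gamma=13/4$, and set*
$$u_t=-\operatorname{sign}(r_t^+-r_t^-)\,\min\Big\{0.74,\ 0.57+\frac{|r_t^+-r_t^-|}{35y_t^2}\Big\}\,y_t, \tag{5}$$
*with $u_t=0$ when $y_t=0$. This policy achieves gain $13/4$ with bias $6.3x_0^2$.*
3. *For $w=v=0$, no finite-dimensional linear time-invariant controller makes the closed-loop origin asymptotically stable.*

### 1.1 Related work

**Minimax control.** Sufficient statistics for minimax problems go back to Bertsekas and Rhodes [2]. James and Baras [3] solved nonlinear $\mathcal H_\infty$ output feedback through an information state that is generally infinite-dimensional. The closest result to ours is [1, Theorem 5], which reduces that state to finitely many numbers when the preimages of the measurement map have bounded cardinality.

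**Adaptive control.** Vinnicombe [4] and Megretski and Rantzer [5] bounded the achievable $\ell_2$-gain for scalar plants with uncertain parameters. Our lower bound, which plays two indistinguishable trajectories against each other, is in that tradition. Rantzer treated finite sets of linear models with measured state [6], and more recently randomized dual control with an unknown input vector [7]. Kjellqvist and Rantzer [8] allow sensor noise and obtain an exact finite-dimensional information state for finitely many *linear* models, using one $\mathcal H_\infty$ observer per model. We allow nonlinear dynamics and sensors, at the price of a quantified loss.

**Approximate information states.** Kara and Yüksel [9] proved near-optimality of finite windows for stochastic problems under filter stability. Dave et al. [10] bound the loss of approximate information states for discounted worst-case problems with bounded costs. Our problem is undiscounted, has unbounded costs, and involves no filter-stability hypothesis.

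The construction borrows three ideas. They are the window with an arrival cost from moving horizon estimation [11], max-plus approximation and projection [12, 13], and the shifting argument of Hochbaum and Maass [14].

### 1.2 Contributions

Theorem 3 extends [1, Theorem 5] from finite preimages to all systems satisfying the redirection condition in Assumption 1. It rests on Proposition 2, a two-sided estimate of the worst-case history that holds at every time and for every input sequence. Theorem 4 is the corresponding dissipativity test.

For plants with an additive disturbance in every coordinate, Theorem 5 gives the gain bound in the abstract. Theorem 6 shows that its order is sharp for our information state. Section 3 proves Proposition 1.

As in [1], the general feedback law is defined through a Bellman equation. We make no claim about its regularity or the cost of computing it.

### 1.3 Notation

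We write $y_{s:t}=(y_s,\dots,y_t)$, and $|\cdot|$ is the Euclidean norm. Inequalities between functions are pointwise. Value functions and the quantities $r$ take values in $[-\infty,\infty]$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Along a trajectory, $l_t$ abbreviates $l(x_t,u_t,w_t)$, and likewise for $e_t$.

## 2 Minimax dual control

We first state the assumption that replaces finite preimages. We then construct the information state, solve the resulting dynamic program, and translate the solution into gain bounds.

### 2.1 Problem formulation

Let $\mathcal X,\mathcal U,\mathcal W$ be nonempty sets, and consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t)\in\mathcal Y=h(\mathcal X). \tag{6}$$
Sensor noise is modeled as part of the state. Given a real-valued stage cost $l$ and initial weight $\alpha$, a policy $\pi=(\mu_0,\mu_1,\dots)$ has cost
$$J_\pi(y_0)=\sup\Big\{\alpha(x_0)+\sum_{t=0}^{N-1}l_t\ :\ N\ge0,\ h(x_0)=y_0,\ w_{0:N-1}\in\mathcal W^N\Big\}. \tag{7}$$
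The optimal cost is $J_\star=\inf_\pi J_\pi$. In [1], $\alpha=0$.

**Assumption 1 (Redirection).** There are an integer $d\ge1$, a partition of $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_M$, and functions $b:\mathcal X\to\mathbb R$ and $e:\mathcal X\times\mathcal U\times\mathcal W\to[0,\infty)$ with the following property.

Take any trajectory $x_{0:d}$ of (6), and any $x'$ in the same cell as $x_d$ with $h(x')=h(x_d)$. Then some disturbance $w'_{0:d-1}$ produces a trajectory $x'_{0:d}$ from $x_0$ to $x'$, with the same inputs and outputs, such that
$$\sum_{\tau=0}^{d-1}l(x'_\tau,u_\tau,w'_\tau)+b(x')\ \ge\ \sum_{\tau=0}^{d-1}(l_\tau-e_\tau)+b(x_d). \tag{8}$$

Thus the adversary can change the endpoint within a cell without being noticed. The loss $e$ is evaluated along the original trajectory. We write $J_\pi^\varepsilon$ and $J_\star^\varepsilon$ for the costs with $l$ replaced by $l-\varepsilon e$.

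**Example 1 (Finite preimages).** Suppose each set $h^{-1}\{y\}$ is indexed and has at most $M$ elements, as in [1]. Let $\mathcal X_i$ consist of the $i$th elements of these sets. Then $x'=x_d$ necessarily, so Assumption 1 holds with $d=1$, $b=0$ and $e=0$.

**Example 2 (Nonlinear plants with noisy sensors).** Let
$$\xi_{t+1}=F_\theta(\xi_t,u_t)+w_t,\qquad y_t=H_\theta(\xi_t,v_t), \tag{9}$$
where $\theta\in\{1,\dots,M\}$ is unknown and constant. The signals are $\xi,w\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $v\in\mathbb R^{n_v}$ and $y\in\mathbb R^{n_y}$. The maps $F_\theta,H_\theta$ are arbitrary. Gain is defined by (3) with $\xi$ in place of $x$, required for every $\theta$.

Take the state $x=(\xi,v,\theta)$, the disturbance $(w,v_+)$, and one cell for each $\theta$. The subscript $+$ marks the next value. For a design gain $\gamma>0$, put
$$\begin{aligned}l&=|\xi_+|^2+|u|^2-\gamma^2(|w|^2+|v_+|^2),\\ b(x)&=(2\gamma^2-1)|\xi|^2+\gamma^2|v|^2,\\ e&=\gamma^2|2\xi_+-w|^2.\end{aligned}$$
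With $F=F_\theta(\xi,u)$, we have $w=\xi_+-F$ and $2\xi_+-w=\xi_++F$. The parallelogram identity gives
$$l-e+b(x_+)=|u|^2-2\gamma^2|F|^2 .$$
The right side does not depend on the endpoint. Every state in the cell is reachable in one step, and $e\ge0$. Hence (8) holds with $d=1$.

**Example 3 (Input-output models).** Consider the scalar model
$$\xi_{t+1}=F(\xi_{t-d+1:t},u_{t-d+1:t})+w_t,\qquad |F(a)|^2\le\kappa|a|^2,$$
observed through an arbitrary map $H(\xi_t,v_t)$. This includes the magnitude models of [1, Example 1], now with sensor noise.

Let $x_t=(\xi_{t-d+1:t},v_{t-d+1:t},u_{t-d+1:t-1})$, and let $h$ return the last $d$ measurements and the stored inputs. Use one cell and the stage cost of Example 2.

A target $x'$ specifies $\xi'_{1:d}$ and $v'_{1:d}$, and thereby the disturbances. Along the new trajectory, each argument of $F$ has squared norm at most $|x_0|^2+u_0^2+|x'|^2$. With $K=2\gamma^2(1+d\kappa)$, the new stage costs therefore sum to at least $-K(|x_0|^2+u_0^2+|x'|^2)$. Choose
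$$b(x)=K|x|^2,\qquad e=(K+1)(|x|^2+u^2+|x_+|^2).$$
The left side of (8) is then at least $-K(|x_0|^2+u_0^2)$, and the right side is at most that number.

### 2.2 An information state

Fix an arbitrary record of inputs and outputs. For a function $\rho$ on $\mathcal X$, define
$$(T_t\rho)(x')=\sup\{\rho(x)+l(x,u_{t-1},w):\ f(x,u_{t-1},w)=x',\ h(x')=y_t\}.$$
The operator $T_t$ is monotone. The worst-case history of [1, 3] is $\rho_t=T_t\cdots T_1\rho_0$, where $\rho_0$ equals $\alpha$ on $h^{-1}\{y_0\}$ and $-\infty$ elsewhere. Define $\rho^\varepsilon_t$ in the same way from $l-\varepsilon e$.

The cost $J_\pi(y_0)$ is the supremum of $\rho_t(x)$ over $t$, $x$ and $y_{1:t}$, with inputs generated by $\pi$. The same relation holds between $J^\varepsilon_\pi$ and $\rho_t^\varepsilon$.

Fix a window length $L\ge d$. At each time we create a *seed* $\psi_t$, a function described by $M$ numbers. Each seed is propagated exactly and is discarded after $L$ steps. Starting from $\psi_0=\rho_0$, define
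$$\begin{aligned}
\varphi_t&=\max_{s\ge0,\ t-L<s\le t}\psi_{s,t},\qquad\text{where }\psi_{s,t}=T_t\cdots T_{s+1}\psi_s,\quad \psi_{t,t}=\psi_t,\\
r^i_{t+1}&=\inf\{(T_{t+1}\varphi_t)(x)+b(x):\ x\in\mathcal X_i,\ h(x)=y_{t+1}\},\\
\psi_{t+1}(x)&=\begin{cases}r_{t+1}^i-b(x),&x\in\mathcal X_i,\ h(x)=y_{t+1},\\-\infty,&h(x)\ne y_{t+1}.\end{cases}
\end{aligned} \tag{10}$$
With $\mathbf r_t=(r_t^1,\dots,r_t^M)$, the information state is
$$z_t=(y_{t-L+1:t},\ u_{t-L+1:t-1},\ \mathbf r_{t-L+1:t}). \tag{11}$$
Entries with negative indices are omitted, and $\mathbf r_0$ is a fixed marker that stands for the initial seed. The state $z_t$ determines $\varphi_t$, so (10) defines a time-invariant update
$$z_{t+1}=g(z_t,u_t,y_{t+1}).$$

**Proposition 2.** *Under Assumption 1, let $L\ge d$ and $\varepsilon=d/(L-d+1)$. For every input-output record and every $t\ge0$,*
$$\rho_t^\varepsilon\le\varphi_t\le\rho_t. \tag{12}$$

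*Proof.* By the definition of $\mathbf r_{t+1}$, we have $\psi_{t+1}\le T_{t+1}\varphi_t$. Every other term in $\varphi_{t+1}$ is at most $T_{t+1}\varphi_t$ by monotonicity. Since $\varphi_0=\rho_0$, the upper bound follows by induction.

For the lower bound, take a trajectory $x_{0:t}$ consistent with the record. Fix $j\in\{d,\dots,L\}$, and put $s_0=0$ and $s_k=j+(k-1)L$ for $k\ge1$. Let $s<s'\le t$ be consecutive members of this sequence. Then $d\le s'-s\le L$. In particular, seed $s$ is still present at time $s'-1$, so
$$T_{s'}\varphi_{s'-1}\ge\psi_{s,s'}.$$

Let $x'$ have the same cell and output as $x_{s'}$. Follow the given trajectory from time $s$ to time $s'-d$, and then redirect it to $x'$. By (8),
$$\psi_{s,s'}(x')+b(x')\ge\psi_s(x_s)+\sum_{\tau=s}^{s'-1}l_\tau-\sum_{\tau=s'-d}^{s'-1}e_\tau+b(x_{s'}).$$
Taking the infimum over $x'$ yields
$$\psi_{s'}(x_{s'})\ge\psi_s(x_s)+\sum_{\tau=s}^{s'-1}l_\tau-\sum_{\tau=s'-d}^{s'-1}e_\tau .$$

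Chain these inequalities up to the last $s_k\le t$. That seed is present at time $t$, because $t<s_k+L$. Propagating it along the rest of the trajectory gives
$$\varphi_t(x_t)\ge\alpha(x_0)+\sum_{\tau<t}l_\tau-\sum_{\tau\in I_j}e_\tau,\qquad I_j=\bigcup_{k\ge1,\ s_k\le t}\{s_k-d,\dots,s_k-1\}.$$

The left side does not depend on $j$. If $\tau\in I_j$, then $j$ is congruent modulo $L$ to one of $\tau+1,\dots,\tau+d$. Each $\tau$ therefore lies in at most $d$ of the $L-d+1$ sets $I_j$. Averaging over $j$ and using $e\ge0$, we obtain
$$\varphi_t(x_t)\ge\alpha(x_0)+\sum_{\tau<t}(l_\tau-\varepsilon e_\tau).$$
Take the supremum over trajectories with a given endpoint. ∎

The recursion does not depend on the policy. For $t\ge L$, the vector $\mathbf r_{t+1}$ is nondecreasing in the stored values of $\mathbf r$, and adding a constant to all of them adds that constant to $\mathbf r_{t+1}$. Errors in the stored values are therefore not amplified in the maximum norm.

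**Example 1 (continued).** Take $L=1$. Since $e=0$, (12) gives $\varphi_t=\rho_t$. The state $z_t=(y_t,\mathbf r_t)$ is exactly the information state of [1].

### 2.3 Value iteration

Let $V_0(z)=\sup_x\varphi(x)$, where $\varphi$ is the function represented by $z$. Define the Bellman operator and value iteration by
$$\mathcal BV(z)=\max\Big\{V_0(z),\ \inf_{u\in\mathcal U}\sup_{y\in\mathcal Y}V(g(z,u,y))\Big\},\qquad V_{k+1}=\mathcal BV_k. \tag{13}$$
The outer maximum reflects the adversary's choice of the horizon in (7).

**Theorem 3.** *Under Assumption 1, let $L\ge d$ and $\varepsilon=d/(L-d+1)$.*

1. *The operator $\mathcal B$ has a least fixed point $V_\star$, and*
$$J^\varepsilon_\star(y_0)\le V_\star(z_0)\le J_\star(y_0).$$
2. *For each $c\in\mathbb R$ there is a stationary feedback $u_t=\eta_c(z_t)$ with the following property. If $V_\star(z_0)<c$, or if $J_\pi(y_0)\le c$ for some policy $\pi$, then $J^\varepsilon_{\eta_c}(y_0)\le c$.*
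3. *Suppose $\mathcal U$ is a Hausdorff space and the sets $\{u:\sup_yV_k(g(z,u,y))\le c\}$ are compact for all $k$, $z$ and real $c$. Then $V_k$ increases pointwise to $V_\star$.*

*Proof.* Regard the measurements as free inputs to the system $g$. Let $Z_c$ be the set of information states from which some causal choice of controls keeps $V_0\le c$ forever, for all measurements. These sets increase with $c$. Separating the first move from the rest gives
$$z\in Z_c\iff V_0(z)\le c\ \text{ and some $u$ has }g(z,u,y)\in Z_c\text{ for all }y. \tag{14}$$
Define $V_\star(z)=\inf\{c\in\mathbb R:z\in Z_c\}$. By (14), $V_\star(z)<c$ implies $\mathcal BV_\star(z)\le c$, and $\mathcal BV_\star(z)<c$ implies $V_\star(z)\le c$. Thus $\mathcal BV_\star=V_\star$.

Suppose $\mathcal BV\le V$. At each point of $\{V<c\}$ we have $V_0<c$, and some control keeps every successor in that set. Hence $\{V<c\}\subseteq Z_c$ for all $c$, which proves
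$$\mathcal BV\le V\implies V_\star\le V. \tag{15}$$
In particular, $V_\star$ is the least fixed point.

If $J_\pi(y_0)\le c$, the upper bound in (12) shows that $\pi$ keeps $V_0(z_t)\le c$. So $z_0\in Z_c$, and it follows that $V_\star(z_0)\le J_\star(y_0)$.

For $z\in Z_c$, let $\eta_c(z)$ be a control supplied by (14), and define it arbitrarily elsewhere. If $z_0\in Z_c$, this feedback keeps $z_t\in Z_c$. The lower bound in (12) then gives $\rho_t^\varepsilon\le V_0(z_t)\le c$, so $J^\varepsilon_{\eta_c}(y_0)\le c$. This proves part 2 and the remaining inequality in part 1.

By monotonicity, $V_k$ increases to a limit $V_\infty\le V_\star$. If $V_\infty(z)<c$, the compact sets in part 3 are nonempty and decrease with $k$. A common point $u$ satisfies $\sup_yV_\infty(g(z,u,y))\le c$. Thus $\mathcal BV_\infty\le V_\infty$, and (15) gives $V_\infty=V_\star$. ∎

In Example 1 we have $J^\varepsilon=J$, so Theorem 3 recovers the exact reduction of [1].

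**Remark.** The compactness argument in part 3 is classical [15]. Convergence of value iteration to the optimal value is stated in [1] without such a condition, but some condition is needed. In a standard example, the state is fully observed and the first control selects a positive integer. The state then counts down from that integer, and a unit cost is paid when it reaches $1$. Every finite-horizon value at the initial state is $0$, whereas $J_\star=1$. Part 3 is not used below.

**Theorem 4 (Approximation).** *In the setting of Theorem 3, suppose $\bar V\ge V_0$ and*
$$\bar V(g(z,\bar\eta(z),y))\le\bar V(z)\qquad\text{for all }z,y.$$
*Then $J^\varepsilon_{\bar\eta}(y_0)\le\bar V(z_0)$. In particular, if $\eta_\star$ attains the infimum in (13) for $V=V_\star$, then $J^\varepsilon_{\eta_\star}\le J_\star$.*

*Proof.* In closed loop, $\rho^\varepsilon_t\le V_0(z_t)\le\bar V(z_t)\le\bar V(z_0)$. For the last statement take $\bar V=V_\star$. ∎

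### 2.4 Gain bounds

For Example 2, the information state consists of $L(M+n_y)+(L-1)n_u$ numbers, whatever the dimension of the plant.

**Theorem 5.** *Suppose some policy achieves gain $\gamma>0$ with bias $\beta$ for the family (9). Let $L>4\gamma^2+1$ and $\vartheta=(4\gamma^2+1)/L$. Construct $z_t$ from Example 2 with*
$$\alpha(x)=|\xi|^2-\gamma^2|v|^2-\beta(\xi).$$
*Then a stationary feedback $u_t=\eta(z_t)$ achieves gain*
$$\gamma\sqrt{\frac{1+\vartheta}{1-\vartheta}}$$
*with bias $\beta/(1-\vartheta)$.*

*Proof.* Put
$$X_N=\sum_{t=0}^N|\xi_t|^2+\sum_{t=0}^{N-1}|u_t|^2,\qquad W_N=\sum_{t=0}^{N-1}|w_t|^2+\sum_{t=0}^N|v_t|^2.$$
Then $\alpha(x_0)+\sum_{t<N}l_t=X_N-\gamma^2W_N-\beta(\xi_0)$. Setting $w_N=0$ in (3) shows that the given policy has $J_\pi(y_0)\le0$ for every $y_0$. By Theorem 3 with $c=0$ and $\varepsilon=1/L$, the feedback $\eta_0$ ensures
$$X_N-\gamma^2W_N-\beta(\xi_0)\le\frac1L\sum_{t<N}e_t .$$
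The Cauchy–Schwarz inequality gives
$$e_t=\gamma^2|2\xi_{t+1}-w_t|^2\le(4\gamma^2+1)\big(|\xi_{t+1}|^2+\gamma^2|w_t|^2\big).$$
Therefore $(1-\vartheta)X_N\le(1+\vartheta)\gamma^2W_N+\beta(\xi_0)$. Apply this at horizon $N+1$ with $v_{N+1}=0$ to obtain (3) with the stated gain and bias. ∎

**Example 3 (continued).** Here the bias may depend on all of $x_0$. Each signal sample appears in at most $d$ states, so
$$\sum_{t<N}e_t\le(K+1)(2d+1)\big(|x_0|^2+X_N+W_N\big).$$
Put $\vartheta=\varepsilon(K+1)(2d+1)$. If $\vartheta<1$, the same proof turns gain $\gamma$ into gain $\sqrt{(\gamma^2+\vartheta)/(1-\vartheta)}$. For fixed $\gamma$, $\kappa$ and tolerated loss, it suffices to store $O(d^3)$ distinct numbers. The exact construction in [1] stores $2^d$ numbers for noise-free magnitude measurements.

Theorem 5 bounds the relative loss by $O(\gamma^2/L)$ when $\gamma\ge1$ and $L\ge8\gamma^2+2$. The next result matches that order.

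**Theorem 6.** *For every $\gamma\ge4$ there is a scalar plant (9), with $M=1$ and discontinuous $F$ and $H$, for which gain $\gamma$ is achievable and the following holds. For every $L\ge1$, any feedback $u_t=\eta_t(z_t)$ from the information state of Example 2 that achieves gain $\gamma'$ satisfies*
$$\gamma'^2\ge\gamma^2\Big(1+\frac{\gamma^2-4}{4(L+1)}\Big). \tag{16}$$

*Proof.* Put $\nu=(\gamma^2-1)^{-1/2}$, $a=1-1/\gamma$ and $D=\gamma/2$. Then $2\nu<a<1\le D/2$. Let $H(\xi,v)=\xi$ if $|\xi|=\nu$, and $H(\xi,v)=|\xi|$ otherwise. Define
$$F(\xi,u)=\begin{cases}a\operatorname{sign}\xi,&|\xi|\in\{\nu,1\},\ u=0,\\ D,&|\xi|\in\{\nu,1\},\ u\ne0,\\ D,&|\xi|=a,\ \xi u\le0,\\0,&\text{otherwise.}\end{cases}$$
The sign is displayed at magnitude $\nu$, hidden at magnitude $1$, and requested at magnitude $a$. Call all other states *ordinary*.

*Gain $\gamma$ is achievable.* Let $\chi$ be the most recently displayed sign, initially $1$. Apply $u=\chi\sqrt{1-a^2}$ when $y=a$, and $u=0$ otherwise. Define
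$$S(\xi,\chi)=\begin{cases}\xi^2,&\xi\text{ ordinary},\\2,&\xi=\chi,\\1,&\xi=\chi a,\\\gamma^2\xi^2,&\xi\in\{\pm\nu,-\chi a,-\chi\}.\end{cases}$$
Then $0\le S\le\gamma^2\xi^2$. By telescoping, it suffices to prove
$$S(\xi_+,\chi_+)-\gamma^2(\xi_+-F)^2\le S(\xi,\chi)-\xi^2-u^2. \tag{17}$$
The left side is nonpositive whenever $|\xi_+-F|\ge|\xi_+|$. For ordinary $\xi_+$ it is at most $\gamma^2F^2/(\gamma^2-1)$, which is below $1$ when $|F|=a$. There are four cases.

- If $\xi$ is ordinary or $\xi=\chi a$, then $F=0$ and the right side is $0$.
- If $|\xi|=\nu$ or $\xi=\chi$, then $F=\chi a$ and the right side is $1$. The left side equals $1$ at $\xi_+\in\{\chi,\chi a\}$. It is nonpositive at the other non-ordinary states.
- If $\xi=-\chi$, then $F=-\chi a$ and the right side is $\gamma^2-1$. Equality holds at $\xi_+=-\chi$. At the other non-ordinary states, $S\le(\gamma-1)^2$.
- If $\xi=-\chi a$, then $F=D$ and the right side is $\gamma^2-2\gamma\ge\gamma^2/2$. The left side is nonpositive at non-ordinary states and at most $4\gamma^2/15$ at ordinary ones.

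This proves (17), and hence gain $\gamma$ with bias $\gamma^2\xi_0^2$.

*The window loses the sign.* Suppose $\xi_{t-1}=0$. Consider the two continuations
$$\xi_t=\pm\nu,\qquad \xi_{t+1}=\dots=\xi_{t+L-1}=\pm1,\qquad \xi_{t+L}=\pm a .$$
If the controller applies a nonzero input during $t,\dots,t+L-1$ on either one, the adversary follows that continuation until the first such input. It then reaches $D$ with zero disturbance.

Otherwise, all these inputs vanish on both continuations. At time $t-1$, all propagated seeds equal $-\infty$ off $\{\xi=0\}$. The map $F(\cdot,0)$ is odd on $\{\pm\nu,\pm1\}$, and $l$ and $b$ are unchanged under reflection. By induction in (10), the propagated seeds of the two records are mirror images under $\xi\mapsto-\xi$, and their values of $r$ agree.

At time $t+L$, the measurement $y_t$ has left the window. Both records therefore give the same $z_{t+L}$ and the same input. For one of them $\xi_{t+L}u_{t+L}\le0$, and again $D$ is reached with zero disturbance.

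From $D$, zero disturbance returns the state to $0$. Over this cycle, entering $\pm\nu$ contributes $-1$ to $\sum(\xi_+^2-\gamma^2w^2)$, and each entry into $\pm1$ contributes $0$. Hence
$$\sum(\xi_+^2-\gamma^2w^2)\ge\frac{\gamma^2}4-1,\qquad \sum w^2\le\nu^2+\frac{L-1}{\gamma^2}\le\frac{L+1}{\gamma^2}.$$
If (16) fails, every cycle adds at least a fixed positive amount to $\sum(\xi_+^2-\gamma'^2w^2)$. Repeating cycles from $\xi_0=0$, with $v=0$, contradicts (3). ∎

Theorem 6 concerns the state (11). It is not a lower bound for statistics tailored to a particular plant, since one bit suffices for the plant above.

## 3 Magnitude control

We return to system (1). Without sensor noise, Example 1 applies with $l=x^2+u^2-\gamma^2w^2$ and $\alpha=0$, and (10) reduces to (4).

We modify the value function approximation of [1, 6] by subtracting a multiple of $|r^+-r^-|$:
$$\bar V(\mathbf r,y)=\max\Big\{py^2+\max(r^+,r^-),\ \ qy^2+\frac{r^++r^-}2-\sigma\frac{|r^+-r^-|}2\Big\}. \tag{18}$$
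The function in [1] has $\sigma=0$. With $\lambda=(1+\sigma)/2$, the second entry of (18) equals
$$qy^2+\min\{\lambda r^++(1-\lambda)r^-,\ (1-\lambda)r^++\lambda r^-\}. \tag{19}$$

**Lemma 7.** *Let $\gamma=13/4$, $p=1.688$, $q=6.3$ and $\sigma=0.55$. Under (4) and (5), $\bar V(\mathbf r_{t+1},y_{t+1})\le\bar V(\mathbf r_t,y_t)$ for every $y_{t+1}\ge0$.*

*Proof.* Denote the next values by $\mathbf r'$ and $y'$. If $y=0$, then $r'^\pm=\max(r^+,r^-)-\gamma^2y'^2$, and the claim follows from $p,q<\gamma^2$.

For $y>0$, we may rescale, subtract a common constant from $r^\pm$, and interchange the signs. So assume $y=1$ and $r^\pm=\pm\delta$ with $\delta\ge0$. Then $u=-k$, where $k=\min\{0.74,\ 0.57+2\delta/35\}$, and $k$ saturates at $\bar\delta=2.975$. The current value is
$$R=\max\{p+\delta,\ q-\sigma\delta\},$$
and
$$r'^\pm=1+k^2+\max\big\{\delta-\gamma^2(\pm y'-1+k)^2,\ -\delta-\gamma^2(\pm y'+1+k)^2\big\}. \tag{20}$$
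We use the identity
$$\sup_{\zeta}\{c\zeta^2-\gamma^2(\zeta-m)^2\}=\frac{c\gamma^2}{\gamma^2-c}\,m^2,\qquad 0\le c<\gamma^2. \tag{21}$$
The coefficient of $m^2$ is below $2.01$ for $c=p$, and below $15.62$ for $c=q$. Define
$$A_\pm=1+k^2+2.01(1\mp k)^2\pm\delta,\qquad C=1+15.62(1-\sigma k)^2-6.367k^2+\sigma\delta .$$

*Step 1: $A_+,A_-,C\le R$.* Direct evaluation gives the following table.

| $\delta$ | $k$ | $A_+$ | $A_-$ | $C$ | $q-\sigma\delta$ | $p+\delta$ |
|---|---|---|---|---|---|---|
| $0$ | $0.57$ | $<1.70$ | $<6.28$ | $<6.30$ | $6.3$ | $1.688$ |
| $2.975$ | $0.74$ | $<4.66$ | $<4.66$ | $<4.65$ | $4.66375$ | $4.663$ |

For $\delta\ge\bar\delta$, the gain $k$ is constant. All three functions then have slope at most $1$, so they stay below $p+\delta$.

On $[0,\bar\delta]$, the functions $A_\pm$ are convex in $\delta$, so the table gives $A_\pm\le q-\sigma\delta$. On the same interval $\delta=17.5(k-0.57)$, and
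$$q-\sigma\delta-C=1.64195k^2-2.068k+0.6525 .$$
This is positive because $2.068^2<4.28<4(1.64195)(0.6525)$.

*Step 2: the first entry of (18).* By (20) and (21),
$$py'^2+r'^\pm\le\max\{A_+,A_-\}\le R.$$

*Step 3: the second entry.* Suppose first that $r'^+$ is attained by the first term of (20) and $r'^-$ by the second. Then
$$qy'^2+\lambda r'^++(1-\lambda)r'^-=1+k^2+\sigma\delta+qy'^2-\gamma^2\big[(y'-1+\sigma k)^2+(1-\sigma^2)k^2\big].$$
By (21) and $\gamma^2(1-\sigma^2)-1>6.367$, this is at most $C\le R$.

Otherwise, $r'^+$ is attained by the second term or $r'^-$ by the first. Since $y'\ge0$ and $0<k<1$, that component is at most $R-\gamma^2y'^2$. The other component is at most $R$ by Step 2. Giving weight $\lambda=0.775$ to the former bounds (19) by $R+(q-\lambda\gamma^2)y'^2\le R$. ∎

**Proof of Proposition 1.**

*Part 1.* Use the policy $u_t=(-1)^ty_t$, which appears in a footnote of [1]. It gives $(-1)^tx_{t+1}\ge-|v_t|-|w_t|$, and consequently
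$$|x_{t+2}|\le2(|v_t|+|w_t|)+|v_{t+1}|+|w_{t+1}|.$$
Together with $|u_t|\le|x_t|+|v_t|$, this yields a finite gain.

System (1) has the form (9) with $M=1$. If some policy achieves $\gamma_0<\gamma$, Theorem 5 with design gain $\gamma_0$ and sufficiently large $L$ gives an information-state feedback with gain below $\gamma$. The converse holds because such a feedback is a policy of the form (2).

*Part 2, upper bound.* As in Theorem 4, Lemma 7 gives
$$\sum_{t=0}^N\big(x_t^2+u_t^2-(13/4)^2w_t^2\big)\le\max(r_{N+1}^+,r_{N+1}^-)\le\bar V(\mathbf r_{N+1},y_{N+1})\le\bar V(0,y_0)=6.3x_0^2 .$$

*Part 2, lower bound.* Suppose a policy achieves $\gamma<\sqrt{10}$. Enlarging $\gamma$ if necessary, assume $\gamma>1$. Put
$$S_t=\sum_{\tau\le t}(x_\tau^2+u_\tau^2)-\gamma^2\sum_{\tau<t}w_\tau^2,\qquad m_t=x_t+u_t.$$
Call $P\in[0,2]$ *valid* if $S_t+Pm_t^2\le\beta(x_0)$ for all $t$ and all closed-loop trajectories. By (3) with $w_t=0$, the value $P=0$ is valid.

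Let $P$ be valid. Since $x^2+u^2+P(x+u)^2\ge\frac{1+2P}{1+P}x^2$, every choice of $w_t$ satisfies
$$\beta(x_0)\ge S_{t+1}+Pm_{t+1}^2\ge S_t+\frac{1+2P}{1+P}(m_t+w_t)^2-10w_t^2 .$$
Maximizing over $w_t$ shows that $\Phi(P)=10(1+2P)/(9+8P)$ is valid. The map $\Phi$ is increasing, and
$$\Phi(P)-P=\frac{(2-P)(5+8P)}{9+8P}.$$
Its iterates from $0$ therefore increase to $2$, so $P=2$ is valid.

Now consider the two trajectories $x_t=\pm2^t$, generated by $w_t=\pm2^t-u_t$. They have the same measurements and hence the same inputs. Averaged over the two, each of $x_t^2+u_t^2$, $w_t^2$ and $m_t^2$ equals $E_t=4^t+u_t^2$. Averaging $S_t+2m_t^2\le\beta(x_0)$ gives
$$3E_t\le(\gamma^2-1)\sum_{\tau<t}E_\tau+\frac{\beta(1)+\beta(-1)}2 .$$
Thus $\sum_{\tau\le t}E_\tau=O\big(((\gamma^2+2)/3)^t\big)$. Since $(\gamma^2+2)/3<4$, this contradicts $E_t\ge4^t$.

*Part 3.* Consider a controller $\zeta_{t+1}=A\zeta_t+By_t$, $u_t=C\zeta_t+Dy_t$. For $s=\pm1$, the closed loop acts on the half-space $sx\ge0$ by the matrix
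$$G_s=\begin{bmatrix}1+sD&C\\sB&A\end{bmatrix}.$$
The matrices $I-G_1$ and $I-G_{-1}$ differ only in the sign of their first column. Hence $\det(I-G_s)\le0$ for some $s$. The characteristic polynomial is monic, so this $G_s$ has a real eigenvalue $\omega\ge1$.

Choose a real eigenvector $(x,\zeta)$, with its sign chosen so that $sx\ge0$. Then $\omega^t(x,\zeta)$ remains in that half-space and is a closed-loop trajectory. It does not converge to zero, and its initial value can be scaled to be arbitrarily small. ∎

Related continuous-time obstructions to time-invariant output feedback are studied in [16].

## 4 Conclusion

Under the redirection condition, a window of inputs, outputs and $M$ running costs approximates the worst-case history at all times. This contains the exact finite-preimage theory of [1]. For finite families of nonlinear plants with an additive disturbance in every coordinate, it achieves every gain above the optimal one, with arbitrary noisy sensors. The required window length depends only on the gain and the tolerated loss.

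For the noise-free magnitude integrator, the optimal gain lies in $[\sqrt{10},13/4]$, so policy (5) is within $2.8\%$ of optimal. We have not determined the exact value. Efficient computation of the general feedback law also remains open.

## References

1. O. Kjellqvist. Minimax dual control with finite-dimensional information state. *L4DC*, PMLR 242:299–311, 2024. arXiv:2312.05156.
2. D. Bertsekas and I. Rhodes. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. *IEEE Trans. Automat. Control* 18(2):117–124, 1973.
3. M. R. James and J. S. Baras. Robust $H_\infty$ output feedback control for nonlinear systems. *IEEE Trans. Automat. Control* 40(6):1007–1017, 1995.
4. G. Vinnicombe. Examples and counterexamples in finite $\ell_2$-gain adaptive control. *MTNS*, 2004.
5. A. Megretski and A. Rantzer. Lower and upper bounds for optimal $L_2$ gain nonlinear robust control of first order linear system. Report, Institut Mittag-Leffler, 2003.
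6. A. Rantzer. Minimax adaptive control for a finite set of linear systems. *L4DC*, PMLR 144:893–904, 2021.
7. A. Rantzer. Minimax optimal dual control – the single input case. arXiv:2604.18550, 2026.
8. O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115, 2024.
9. A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.* 23, 2022.
10. A. Dave, I. Faros, N. Venkatesh and A. A. Malikopoulos. Worst-case control and learning using partial observations over an infinite time-horizon. arXiv:2303.16321, 2023.
11. C. V. Rao, J. B. Rawlings and D. Q. Mayne. Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations. *IEEE Trans. Automat. Control* 48(2), 2003.
12. W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.* 38(3), 2000.
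13. M. Akian, S. Gaubert and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.* 47(2), 2008.
14. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1), 1985.
15. D. P. Bertsekas. Monotone mappings with application in dynamic programming. *SIAM J. Control Optim.* 15(3), 1977.
16. L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres. New perspectives on output feedback stabilization at an unobservable target. arXiv:2011.12395, 2020.
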